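\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\VIP}{VIP}
\newcommand{\re}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[The worst-case cost of circumcenter steps]{On the worst-case cost of circumcenter steps in direct methods for variational inequalities}
\author{Claude}
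\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The circumcentered direct method of Behling, Bello-Cruz, Iusem, Liu and Santos for monotone variational inequalities has an inner loop of circumcenter steps, which replace projections onto the most violated constraint. We study the worst-case cost of this loop, in unrestricted dimension, for $m$ convex constraints having a Slater point with condition number $\kappa$. The most violated constraint rule halves the distance to the feasible set in $O(\kappa^2)$ steps. For circumcenter steps built from exact projections, and for large $m$ and $\kappa$, we prove that the corresponding number $N$ satisfies
\[
\log N\asymp\log\kappa+\kappa^2\log\bigl(1+\kappa^{-2}\log m\bigr).
\]
Thus $N$ is at least exponential in $\kappa^2$ when $\kappa^2\le\log m$. For large $m$ and $\kappa\ge112(\log m)^{3/2}$, with exact or subgradient projections, $N$ equals $\kappa^2\sqrt m$ up to a factor $O((\log m)^{5/2})$. In this range, for slowly decreasing stepsizes and a tolerance parameter at most $1$, we construct a variational inequality on which this cost is paid at every outer iteration. The lower bounds use repeated halfspaces and special starting points, from which the iterates run through all the states of a counter.
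\end{abstract}

\maketitle

\section{Introduction}

\subsection{Direct methods for variational inequalities}

Take convex functions $g_1,\dots,g_m:\re^n\to\re$ and put
\[
C_i=\{x:g_i(x)\le0\},\qquad C=\bigcap_{i=1}^mC_i,\qquad g=\max_{1\le i\le m}g_i .
\]
For a continuous monotone $F:\re^n\to\re^n$, the problem $\VIP(F,C)$ asks for a point $x^*\in C$ with $\ip{F(x^*)}{x-x^*}\ge0$ for all $x\in C$.

The direct methods of \cite{Fuk,BI10,BI12} avoid the projection $P_C$ by linearizing the constraints. Given $x$ and subgradients $u_i\in\partial g_i(x)$, let
\[
v_i=\frac{g_i(x)}{\|u_i\|^2}\,u_i\quad\text{if }g_i(x)>0,\qquad v_i=0\quad\text{otherwise}.
\]
Then $x-v_i$ is the projection of $x$ onto the set $S_i=\{y:g_i(x)+\ip{u_i}{y-x}\le0\}$, which contains $C_i$. After each evaluation of $F$, the method of Bello Cruz and Iusem \cite{BI12} repeats the \emph{most violated constraint step}
\begin{equation}\label{eq.mv}
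x\mapsto x-v_i,\qquad\text{where } g_i(x)=g(x),
\end{equation}
until a test based on a Slater point certifies that the iterate is close to $C$.

\subsection{Circumcenter steps}

Behling, Bello-Cruz, Iusem, Liu and Santos \cite{BBILS} replace \eqref{eq.mv} by a step of the circumcentered-reflection method \cite{BBS}, applied to $S_1\times\dots\times S_m$ and the diagonal of $\re^{nm}$. By \cite[Lemma 4.2]{PACA}, this step is
\begin{equation}\label{eq.T}
T(x)=x-\frac{f}{\|G\|^2}\,G,\qquad G=\sum_{i=1}^mv_i,\qquad f=\sum_{i=1}^m\|v_i\|^2,
\end{equation}
for $x\notin C$, and $T(x)=x$ for $x\in C$. We take \eqref{eq.T} as the definition. It is also the extrapolated parallel projection of Pierra \cite{Pierra} and Combettes \cite{Comb}.

We compute the sets $S_i$ at the point to which $T$ is applied. In all our examples the $g_i$ are affine with unit gradients. Then $S_i=C_i$ wherever it is computed, so the lower bounds do not depend on this convention.

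Both \eqref{eq.mv} and \eqref{eq.T} evaluate all $m$ constraints, so it is natural to compare them by counting steps. The experiments in \cite{BBILS}, with $m\le50$, strongly favor \eqref{eq.T}, and the analysis of rates is left there for future work. We ask what rate can be guaranteed.

\subsection{Known rates}

Linear convergence of the iteration $x^{k+1}=T(x^k)$ under an error bound is proved in \cite{CARM}; see \cite{BKRZ,NRP} for related extrapolated methods. In terms of the condition number $\kappa$ defined below, the error bound in the product space has constant $1/(\kappa\sqrt m)$. This gives $O(\kappa^2m)$ steps for halving the distance to $C$. For \eqref{eq.mv} the classical estimate is $O(\kappa^2)$; see \cite{GPR,Gof80} and Proposition \ref{prop.mv}.

These upper bounds leave open whether circumcentering is ever much slower than \eqref{eq.mv} when there is a Slater point. The sharp rate of Bello-Cruz \cite{BC26} concerns two subspaces, where no such point exists. Goffin \cite{Gof82} showed that relaxation methods are not polynomial, but any slow example for \eqref{eq.mv} must have a large $\kappa$. We know of no published lower bound for \eqref{eq.T} that is superpolynomial in $\kappa$.

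\subsection{Our contributions and assumptions}

We quantify the Slater condition used in \cite{BI12,BBILS} as follows. Balls are closed, and $\log$ is the natural logarithm.

\begin{assumption}\label{ass}
There are $w\in\re^n$, $R>0$ and $\kappa\ge1$ such that $g(w)<0$ and
\[
R\,\|u\|\le\kappa\,|g(w)|\qquad\text{for all $i$, all $x\in B(w,R)$ and all $u\in\partial g_i(x)$.}
\]
\end{assumption}

We say that the projections are \emph{exact} if $x-v_i=P_{C_i}(x)$ for all $x$ and $i$. This is so when each $g_i$ is the signed distance to the boundary of $C_i$, and in particular for affine functions with unit gradients. For such functions, Assumption \ref{ass} just says that $B(w,R/\kappa)\subset C$.

\begin{definition}\label{def.N}
The \emph{halving time} of a sequence $x^{k+1}=T(x^k)$ is the first $k$ for which $\dist(x^k,C)\le\frac12\dist(x^0,C)$. We denote by $\widetilde N(m,\kappa)$ its supremum over all dimensions, all systems of at most $m$ constraints satisfying Assumption \ref{ass}, all $x^0\in B(w,R)$ and all choices of subgradients. The supremum over systems with exact projections is $N(m,\kappa)$.
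\end{definition}

Clearly $N\le\widetilde N$, and both are nondecreasing in $m$ and $\kappa$. Put
\[
\Phi(m,\kappa)=\kappa^2\log\bigl(1+\kappa^{-2}\log m\bigr).
\]
We prove the following for all $m$ and $\kappa$ larger than an absolute constant.
\begin{enumerate}[(i)]
\item $\log N(m,\kappa)$ equals $\log\kappa+\Phi(m,\kappa)$ up to absolute constant factors. Hence the halving time is $(\log m)^{\Theta(\kappa^2)}$ for fixed $\kappa$ and $m\to\infty$, and it becomes a power of $m$ when $\kappa$ reaches the order $\sqrt{\log m}$. No bound polynomial in $\kappa$ and $\log m$ is possible (Corollary \ref{cor.main}).
\item If $\kappa\ge112(\log m)^{3/2}$, then
\[
10^{-5}\,\frac{\kappa^2\sqrt m}{(\log m)^{5/2}}\le N(m,\kappa)\le\widetilde N(m,\kappa)\le4\kappa^2\sqrt m .
\]
The lower bound comes from one infinite orbit in dimension $O(\log m)$, so it also limits the asymptotic linear rate (Theorems \ref{thm.lower} and \ref{thm.upper}).
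\item In the range of (ii), Algorithm 2 of \cite{BBILS} can pay this lower bound at every outer iteration, on a problem where the method of \cite{BI12} pays $O(\kappa^2\log\kappa)$. This holds for any fixed tolerance $\theta\le1$ and any fixed nonincreasing, square summable stepsizes with $\beta_{k+1}/\beta_k\to1$ (Theorem \ref{thm.VI}).
\end{enumerate}

The main results are the lower bounds. They rest on the following effect. A constraint that is violated by a large amount, and listed once, dominates $f$. A constraint that is barely violated, and listed many times, dominates $G$. The step \eqref{eq.T} then goes far beyond the second constraint and makes no progress on the first. We arrange these overshoots so that they perform the carries of a counter.

Forcing a method through exponentially many states goes back to Klee and Minty \cite{KM}. Repeated constraints were used against interior point methods by Deza, Nematollahi and Terlaky \cite{DNT}. Our carry vectors resemble those of the classical exponential examples for the perceptron \cite{MP}, although those examples have an exponentially small margin and ours do not.

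\section{Preliminaries}

In this section Assumption \ref{ass} holds and $r=R/\kappa$. The arguments are standard, and we include them to fix the constants. Define
\begin{equation}\label{eq.psi}
\phi(y)=\Bigl(\sum_{i=1}^m\dist(y,C_i)^2\Bigr)^{1/2},\qquad
\psi(y)=\frac{g(y)\,\|y-w\|}{g(y)-g(w)}\quad(y\notin C),
\end{equation}
and set $\psi=0$ on $C$. The function $\psi$ gives the stopping test of \cite{BI12,BBILS}. By convexity, $y+\lambda(w-y)\in C$ for $y\notin C$ and $\lambda=g(y)/(g(y)-g(w))$. Therefore
\begin{equation}\label{eq.distpsi}
\dist(y,C)\le\psi(y)\qquad\text{for all }y\in\re^n .
\end{equation}

\begin{lemma}\label{lem.basic}
We have $B(w,r)\subset C$. Moreover, the following hold for $x\in B(w,R)\setminus C$.
\begin{enumerate}[\upshape(i)]
\item $\|v_i\|\le\dist(x,C_i)\le\kappa\|v_i\|$ for all $i$, and $\psi(x)\le\kappa\|v_i\|$ if $g_i(x)=g(x)$.
\item $G\ne0$, and $T(x)=x-\ell d$, where $d=G/\|G\|$ and $\ell=f/\|G\|\ge\dist(x,C)/(\kappa\sqrt m)$.
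\item $\ip{d}{y-T(x)}\le\ell\,\phi(y)/\sqrt f$ for all $y\in\re^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $y\in B(w,r)$ and $u\in\partial g_i(y)$, then $g_i(y)\le g_i(w)+r\|u\|\le0$. This is the first claim.

The first inequality in (i) holds because $C_i\subset S_i$. If $g_i(x)=g(x)$, then
\[
\psi(x)\le\frac{R\,g_i(x)}{|g(w)|}\le\frac{\kappa\,g_i(x)}{\|u_i\|}=\kappa\|v_i\| .
\]
Applying this and \eqref{eq.distpsi} to a single violated constraint $g_i$, for which $|g_i(w)|\ge|g(w)|$, gives $\dist(x,C_i)\le\kappa\|v_i\|$.

The affine function $y\mapsto\ip{v_i}{y-x}+\|v_i\|^2$ is nonpositive on $C_i$, so it is at most $\|v_i\|\dist(y,C_i)$. Summing over $i$ and using the Cauchy--Schwarz inequality, we get
\[
\ip{G}{y-x}+f\le\sqrt f\,\phi(y).
\]
The choice $y=w$ shows that $G\neq0$, and division by $\|G\|$ gives (iii). Finally, $\|G\|\le\sqrt{mf}$ implies $\ell\ge\max_i\|v_i\|/\sqrt m$, so (ii) follows from (i) and \eqref{eq.distpsi}.
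\end{proof}

For a sequence $x^{k+1}=T(x^k)$ we write $x^{k+1}=x^k-\ell_kd^k$, with $\ell_k=0$ if $x^k\in C$. By Lemma \ref{lem.basic}(iii), if $x^k\in B(w,R)\setminus C$ and $B(y,\rho)\subset C$ with $\rho\ge0$, then
\begin{equation}\label{eq.fejer}
\ip{d^k}{x^{k+1}-y}\ge\rho,\qquad\text{and so}\qquad\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2\rho\ell_k .
\end{equation}
In particular, a sequence that starts in $B(w,R)$ stays there, and $\dist(x^k,C)$ is nonincreasing. The next result is a quantitative form of the finite length of Fej\'er monotone sequences \cite[Proposition 5.10]{BC}.

\begin{proposition}\label{prop.length}
If $x^0\in B(w,R)$ and $\delta=\dist(x^0,C)$, then $\sum_k\ell_k\le2\kappa\delta$.
\end{proposition}

\begin{proof}
We may assume that $0<\delta\le R$. Let $y=(1-\delta/R)P_C(x^0)+(\delta/R)w$. Since $\|P_C(x^0)-w\|\le R$, we have $\|x^0-y\|\le2\delta$. By convexity, $B(y,\delta/\kappa)\subset C$. Summing \eqref{eq.fejer} gives $2(\delta/\kappa)\sum_k\ell_k\le4\delta^2$.
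\end{proof}

\begin{proposition}\label{prop.mv}
From any point of $B(w,R)$, the iteration \eqref{eq.mv} stays in $B(w,R)$ and halves the distance to $C$ within $\lceil2\kappa^2\rceil$ steps.
\end{proposition}

\begin{proof}
For $y\in C\subset S_i$ we have $\|x-v_i-y\|^2\le\|x-y\|^2-\|v_i\|^2$. Take $y=w$ for the first claim. With $y=P_C(x)$, Lemma \ref{lem.basic}(i) and \eqref{eq.distpsi} show that each step multiplies $\dist(x,C)^2$ by at most $1-\kappa^{-2}$. Since $e^{-2}<1/4$, the second claim follows.
\end{proof}

\section{Slow orbits of the circumcenter iteration}

In this section every constraint is a halfspace, represented by an affine function with unit gradient. We denote by $e_*$ the last coordinate vector, and put $H_*=\{y:\ip{e_*}{y}\le0\}$.

\subsection{Prescribing one step}

We first show that a barely violated halfspace, repeated often enough, produces a prescribed step.

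\begin{lemma}\label{lem.step}
Let $\Delta\in\re^n$ not be a multiple of $e_*$. Let $1\le\|\Delta\|\le Z$, and let $W\ge64Z^2$ be an integer. There is a nonzero vector
\begin{equation}\label{eq.a}
a=\Delta-\alpha e_*,\qquad 0<\alpha\le\|\Delta\|,\qquad\|a\|\le2\|\Delta\|,
\end{equation}
depending only on $\Delta$, $Z$ and $W$, with the following properties. Let $x$ have last coordinate $Z$, and let
\[
H=\{y:\ip{a}{y}\le\ip{\Delta}{x-\Delta}\}.
\]
\begin{enumerate}[\upshape(i)]
\item $0<\ip{a}{x}-\ip{\Delta}{x-\Delta}\le1/8$. In particular $x\notin H$.
\item $H$ contains every $y$ with last coordinate $Z$ such that $\ip{\Delta}{x-y}\ge1/8$.
\item If the constraints violated at $x$ are one copy of $H_*$ and $W$ copies of $H$, then $T(x)=x-\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\tau\in[0,1/8]$ put $t=(\|\Delta\|^2-\tau)/Z^2$ and $a=\Delta-tZe_*$. Then $a\ne0$, and \eqref{eq.a} holds with $\alpha=tZ$. The continuous function $\tau\mapsto Wt\tau-\|a\|^2$ is negative at $0$. It is nonnegative at $1/8$, where $t\ge\|\Delta\|^2/(2Z^2)$ and hence $Wt\tau\ge4\|\Delta\|^2$. Fix $\tau\in(0,1/8]$ with $Wt\tau=\|a\|^2$.

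If $y$ has last coordinate $Z$, then
\[
\ip{a}{y}-\ip{\Delta}{x-\Delta}=\tau-\ip{\Delta}{x-y}.
\]
This proves (i) and (ii). In (iii), the halfspace $H_*$ contributes the vector $Ze_*$, and each copy of $H$ contributes $\tau a/\|a\|^2=a/(Wt)$. Thus
\[
G=\frac at+Ze_*=\frac\Delta t,\qquad f=\frac{W\tau^2}{\|a\|^2}+Z^2=\frac\tau t+Z^2=\frac{\|\Delta\|^2}{t},
\]
and $fG/\|G\|^2=\Delta$.
\end{proof}

\subsection{A periodic binary counter}

\begin{proposition}\label{prop.periodic}
Let $L\ge2$ be an integer, let $K\ge\max\{4,\sqrt L\}$, and put $\sigma=1-K^{-2}$. There are $m_L=64(L+1)4^L+1$ linear functions $g_i$ on $\re^{L+2}$ with unit gradients, and points $x^0$ and $\bar w$, such that the sequence $x^{k+1}=T(x^k)$ has the following properties.
\begin{enumerate}[\upshape(i)]
\item $x^{k+2^L}=\sigma x^k$ and $g(x^k)=2^L\sigma^{\lfloor k/2^L\rfloor}$ for all $k\ge0$, and $x^1$ is not a multiple of $x^0$.
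\item $g(\bar w)=-1$ and $\|\bar w\|\le27KL$.
\item $\ip{x^0}{y}\le0$ for all $y\in C$, and $\|x^0\|\le2^L\|\bar w\|$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The orbit.} Put $Z=2^L$ and, for $0\le j<L$,
\[
\underline c_j=\frac{2^j-1}{2},\qquad\overline c_j=\underline c_j+2^j,\qquad\gamma_j=\sigma\overline c_j-\underline c_j=2^j-K^{-2}\overline c_j .
\]
Then $2^j\le\overline c_j\le\frac32\,2^j$ and $\frac12\,2^j\le\gamma_j\le2^j$. Since $Z^2/4\le\sum_j4^j\le Z^2/3$, the number $A=\sum_j\gamma_j\overline c_j$ lies in $[Z^2/8,Z^2/2]$. Define $s>0$ by
\begin{equation}\label{eq.s}
(1-\sigma)(s^2+Z^2)=A .
\end{equation}
Then $s^2\ge(K^2/8-1)Z^2\ge K^2Z^2/16$, so $(1-\sigma)s\ge Z/(4K)$.

For $0\le k<2^L$, let $c^k\in\re^L$ have $j$-th coordinate $\overline c_j$ if the $j$-th binary digit of $k$ is $0$, and $\underline c_j$ if it is $1$. Set
\[
x^k=(c^k,s,Z)\quad(0\le k<2^L),\qquad x^{2^L}=\sigma x^0 .
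\]
We will choose the constraints so that $T(x^k)=x^{k+1}$.

Say that $k$ has \emph{type} $j<L$ if its lowest zero digit is in position $j$, and that $k=2^L-1$ has type $L$. The difference $x^k-x^{k+1}$ depends only on the type. With $e_0,\dots,e_{L-1}$ denoting the first $L$ coordinate vectors, it equals
\[
\Delta_j=2^je_j-\sum_{i<j}2^ie_i\quad(j<L),\qquad\Delta_L=\bigl(-\gamma,\,(1-\sigma)s,\,(1-\sigma)Z\bigr).
\]
The first $L$ coordinates of each $\Delta_j$ form a vector of norm at least $1$. Also $\|\Delta_j\|^2\le Z^2/3+(1-\sigma)A\le Z^2$. Moreover,
\begin{equation}\label{eq.orth}
\ip{\Delta_j}{x^{k+1}}=0\qquad\text{if $k$ has type $j$.}
\end{equation}
For $j=L$ this is \eqref{eq.s}. For $j<L$ it holds because
\[
\sum_{i<j}2^i\,\overline c_i=\sum_{i<j}\frac{3\cdot4^i-2^i}{2}=\frac{4^j-2^j}{2}=2^j\underline c_j .
\]

\emph{The constraints.} Apply Lemma \ref{lem.step} to $\Delta_j$ with $W=64Z^2$, and call the resulting vector $a_j$. By \eqref{eq.orth}, the halfspace attached to every $x^k$ of type $j$ is the same, namely $H_j=\{y:\ip{a_j}{y}\le0\}$. Our system consists of one copy of $H_*$ and $W$ copies of each of $H_0,\dots,H_L$.

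Let $k$ have type $j$, and let $k'<2^L$ have another type. Consider $\ip{\Delta_j}{x^k-x^{k'}}$. A position $i<j$ contributes $0$ if digit $i$ of $k'$ is $1$, and at least $4^i/2$ otherwise. If $j<L$, position $j$ contributes $0$ if digit $j$ of $k'$ is $0$, and $4^j$ otherwise. There are no other contributions. Since the types differ, the sum is at least $1/2$, and Lemma \ref{lem.step}(ii) gives $x^{k'}\in H_j$.

So a point $x^k$ of type $j$ violates exactly $H_*$ and the copies of $H_j$, and Lemma \ref{lem.step}(iii) gives $T(x^k)=x^{k+1}$. Its distance to $H_j$ is at most $1/8$, because $\|a_j\|\ge1$. Hence $g(x^k)=Z$. Since all the constraints are linear, $T$ and $g$ are positively homogeneous. The points $x^0$ and $x^1$ are distinct and have the same last coordinate. This proves (i).

\emph{The Slater point.} Let
\[
\bar w=(-4,-8,\dots,-4L,\;-22KL,\;-1).
\]
Then $\|\bar w\|\le4L^{3/2}+22KL+1\le27KL$. For $j<L$, the identity $\sum_{i<j}(i+1)2^i=(j-1)2^j+1$ and the bound $\|\Delta_j\|\le2^{j+1}/\sqrt3$ give
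\[
\ip{\Delta_j}{\bar w}=-4(2^{j+1}-1)\le-4\cdot2^j\le-3\|\Delta_j\| .
\]
For $j=L$ we have
\[
\ip{\Delta_L}{\bar w}\le4LZ-22KL\cdot\frac{Z}{4K}\le-3Z\le-3\|\Delta_L\| .
\]
By \eqref{eq.a}, $\ip{a_j}{\bar w}\le-2\|\Delta_j\|\le-\|a_j\|$ for all $j$. The function representing $H_*$ equals $-1$ at $\bar w$, and (ii) follows.

Finally, $x^0=\sum_{k\ge0}(x^k-x^{k+1})$, and each term is a nonnegative combination of the gradients of the $g_i$. Thus $\ip{x^0}{y}\le0$ on $C$, which means that $P_C(x^0)=0$. Since $g(x^0+Z\bar w)\le g(x^0)+Zg(\bar w)=0$, we get $\|x^0\|=\dist(x^0,C)\le Z\|\bar w\|$.
\end{proof}

For this system and any $\lambda>0$, Assumption \ref{ass} holds with
\begin{equation}\label{eq.cond}
w=\lambda\bar w,\qquad R=28KL\lambda,\qquad\kappa=28KL .
\end{equation}
The ball $B(w,R)$ contains $B(0,\lambda)$, so it contains any given bounded set when $\lambda$ is large.

\subsection{A counter in an arbitrary base}

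The next counter runs only once, but its condition number does not depend on the base.

\begin{proposition}\label{prop.base}
Let $b\ge2$ and $D\ge1$ be integers. If $\log m\ge10Db$ and $\kappa\ge42\sqrt D$, then $N(m,\kappa)\ge b^D$.
\end{proposition}

\begin{proof}
\emph{One digit.} Let $\bar e,e_0,\dots,e_{b-1}$ be an orthonormal basis of $\re^{b+1}$, and put $\xi_j=2^j(2e_j-\bar e)$ for $0\le j<b$. Then $\|\xi_j\|^2=5\cdot4^j$, and $\ip{\xi_i}{\xi_j}=2^{i+j}$ for $i\ne j$. In particular $\|\xi_i-\xi_j\|\le2^{b+1}$. Writing $j^+$ for $j+1$ modulo $b$, we have
\begin{equation}\label{eq.digit}
\ip{\xi_j-\xi_{j^+}}{\xi_j-\xi_i}\ge3\qquad\text{for all }i\ne j .
\end{equation}
Indeed, for $j<b-1$ the left side is at least $5\cdot4^j-2\cdot4^j-2^{i+j}+2^{i+j+1}$. For $j=b-1$ it is at least $5\cdot4^j-2^{i+j}-2^j$. Both numbers are at least $3\cdot4^j$.

\emph{The orbit.} Put $q=2^{b+3}$ and $Z=10\sqrt D\,q^D$. For $0\le k<b^D$, with digits $k_0,\dots,k_{D-1}$ in base $b$, set
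\[
c^k=(\xi_{k_0},\,q\xi_{k_1},\dots,q^{D-1}\xi_{k_{D-1}}),\qquad x^k=(c^k,Z).
\]
An index $k<b^D-1$ has \emph{type} $(l,j)$ if $l$ is the lowest position with $k_l\ne b-1$, and $k_l=j$. The vector $\Delta=x^k-x^{k+1}$ has blocks $q^i(\xi_{k_i}-\xi_{k_i^+})$ for $i\le l$, and its other coordinates vanish. So $\Delta$ and $\ip{\Delta}{x^k}$ depend only on the type.

Block $l$ of $\Delta$ equals $2^jq^l(2e_j-4e_{j+1}+\bar e)$. The norms of the lower blocks add up to at most $2^{b+1}\sum_{i<l}q^i\le q^l/2$. Hence $1\le\|\Delta\|\le5\cdot2^jq^l\le q^D$. The vector $E=(\bar e,\dots,\bar e,0)$ has norm $\sqrt D$ and satisfies
\begin{equation}\label{eq.margin}
\ip{\Delta}{E}\ge2^jq^l-q^l/2\ge\|\Delta\|/10 .
\end{equation}

\emph{The constraints.} For each type take $W=64Z^2$ copies of the halfspace given by Lemma \ref{lem.step}, and add one copy of $H_*$. The number of constraints is
\[
6400D^2(b-1)q^{2D}+1\le2^{13}\cdot2^{2Db}\cdot2^{5Db}\le e^{10Db},
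\]
where we used $Db\ge2$. Let $k$ have type $(l,j)$. If $k'<b^D$ does not have this type, it differs from $k$ in one of the digits $0,\dots,l$. Then \eqref{eq.digit} gives $\ip{\Delta}{x^k-x^{k'}}\ge3$. By Lemma \ref{lem.step}, $T(x^k)=x^{k+1}$ for all $k<b^D-1$.

\emph{Distance and conditioning.} For $\lambda,\mu\ge0$, let $y=(c^0,-\mu)-\lambda E$. Consider the halfspace attached to $x^k$, with vectors $\Delta$ and $a$. Since $\ip{\Delta}{x^0-x^k}\le0$, we get from \eqref{eq.a} and \eqref{eq.margin} that
\begin{equation}\label{eq.y}
\ip{a}{y}-\ip{\Delta}{x^k-\Delta}\le\|\Delta\|\bigl(-\lambda/10+\mu+q^D\bigr).
\end{equation}
The choice $\mu=0$, $\lambda=10q^D$ gives a point of $C$ at distance $\sqrt2\,Z$ from $x^0$. On the other hand, $\dist(x^k,C)\ge\dist(x^k,H_*)=Z$ for all $k<b^D$. So the halving time is at least $b^D$.

Now let $w$ be the point $y$ with $\mu=Z$ and $\lambda=40Z$. The right side of \eqref{eq.y} is then at most $-2Z\|\Delta\|\le-Z\|a\|$. Thus $g(w)=-Z$. Since $\|x^0-w\|\le42\sqrt D\,Z$, Assumption \ref{ass} holds with $R=42\sqrt D\,Z$, and $x^0\in B(w,R)$.
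\end{proof}

\subsection{The lower bounds}

\begin{theorem}\label{thm.lower}
\leavevmode
\begin{enumerate}[\upshape(i)]
\item Let $m\ge3073$ and $\kappa\ge112(\log m)^{3/2}$, and put
\[
N_0=10^{-5}\kappa^2\sqrt m\,(\log m)^{-5/2}.
\]
There are a system of at most $m$ halfspaces, in dimension at most $2+\log m$, satisfying Assumption \ref{ass}, and a point $x^0\in B(w,R)$, such that
\[
\dist(x^k,C)>2^{-j}\dist(x^0,C)\qquad\text{for all integers }j\ge1\text{ and }0\le k\le jN_0 .
\]
In particular $N(m,\kappa)\ge N_0$.
\item If $\log m\ge20$ and $\kappa\ge42$, then $\log N(m,\kappa)\ge10^{-4}\,\Phi(m,\kappa)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $L$ be the largest integer with $m_L\le m$. Since $m_2=3073$, we have $2\le L\le\log m$. From $m<m_{L+1}$ we get $m\le512L\,4^L$. Put $K=\kappa/(28L)\ge4\sqrt L$, and take the system of Proposition \ref{prop.periodic}, with \eqref{eq.cond} and $\lambda\ge\|x^0\|$. Let $p=\lfloor K^2/2\rfloor\ge K^2/3$. By Bernoulli's inequality and the bounds on $L$,
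\begin{equation}\label{eq.p}
\sigma^p>\frac12,\qquad p\,2^L\ge\frac{\kappa^2}{3\cdot28^2L^2}\sqrt{\frac{m}{512L}}\ge N_0 .
\end{equation}
Since $C$ is a cone, $\dist(x^{jp2^L},C)=\sigma^{jp}\dist(x^0,C)$. The claim follows because the distances are nonincreasing.

(ii) Write $M=\log m$. Apply Proposition \ref{prop.base} with
\[
D=\bigl\lfloor\min\{\kappa^2/1764,\;M/20\}\bigr\rfloor\ge1,\qquad b=\lfloor M/(10D)\rfloor\ge2 .
\]
If $\kappa^2\ge M$, then $D\ge M/3528\ge\Phi/3528$. If $\kappa^2\le M$, then $D\ge\kappa^2/3528$ and $b\ge1+M/\kappa^2$. In both cases $D\log b\ge10^{-4}\Phi$.
\end{proof}

\begin{remark}\label{rem.open}
Exact repetitions are not needed for the bounds on the halving time. For halfspaces with a Slater point, $\dist(x,C)$ depends continuously on $x$ and on the coefficients, and so does $T(x)$ for $x\notin C$. A lower bound on the halving time consists of finitely many strict inequalities. It therefore holds on an open set of systems and starting points, with $\kappa+1$ in place of $\kappa$. After adding $m$ unused coordinates, this open set contains systems with linearly independent normals, in which no constraint is redundant.

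For the same reason, the bounds on the halving time apply to Algorithm 1 of \cite{BBILS}, which alternates a step along $-F$ with one step of $T$, when $F(x)=\varepsilon x$ and $\varepsilon>0$ is small enough.
\end{remark}

\section{Upper bounds on the halving time}

We now show that the two counters are essentially the worst examples. In this section Assumption \ref{ass} holds, $x^0\in B(w,R)$, $x^{k+1}=T(x^k)$ and $\delta=\dist(x^0,C)>0$. Let
\[
J=\{k\ge0:\dist(x^k,C)>\delta/2\},\qquad\ell_*=\frac{\delta}{2\kappa\sqrt m},\qquad\Lambda(a,b)=\sum_{a\le k<b}\ell_k .
\]
The set $J$ is an interval of integers, and its cardinality $|J|$ is the halving time. By Lemma \ref{lem.basic}(ii), $\ell_k>\ell_*$ for $k\in J$. Proposition \ref{prop.length} then gives
\begin{equation}\label{eq.sqrt}
|J|\le2\kappa\delta/\ell_*=4\kappa^2\sqrt m .
\end{equation}
For small $\kappa$ we improve on this by arranging $J$ as a forest of depth $O(\kappa^2)$.

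\subsection{A forest of intervals}

Put $\nu=1$ if the projections are exact, and $\nu=\kappa$ otherwise. By Lemma \ref{lem.basic}(i), $\phi\le\nu\sqrt f$ at every iterate. Let
\[
S=\lfloor\log_2(4\kappa^2\sqrt m)\rfloor+1,\qquad Q=\lceil2\nu\rceil .
\]
For $k\in J$, Lemma \ref{lem.basic}(i) and \eqref{eq.distpsi} give $\delta/(2\kappa)<\phi(x^k)\le\sqrt m\,\delta$. So the \emph{level} of $k$, defined as $\lfloor\log_2(2\kappa\phi(x^k)/\delta)\rfloor$, belongs to $\{0,\dots,S-1\}$.

Call an interval of integers $[a,b]\subset J$ \emph{anchored} if none of its elements has a lower level than $a$. In that case $\phi(x^a)\le2\phi(x^k)$ for $k\in[a,b]$, and Lemma \ref{lem.basic}(iii) yields
\begin{equation}\label{eq.anchor}
\ip{d^k}{x^a-x^{k+1}}\le2\nu\ell_k\qquad(a\le k\le b).
\end{equation}
To \emph{split} an interval means to cut it just before each element whose level is lower than all earlier levels in that interval. The pieces are anchored, and their first elements have distinct levels.

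To define the roots, group the indices $k\in J$ by the value of $\lfloor2\Lambda(0,k)/r\rfloor$, and split each group. There are at most $4\kappa^2+1$ groups, because $\Lambda(0,k)\le2\kappa R=2\kappa^2r$. Every root $[a,b]$ satisfies $\Lambda(a,b)<r/2$.

To define the children of a node $[a,b]$, note that $1\le\Lambda(a,k)/\ell_*<2^S$ for $a<k\le b$. Group these indices by the integers $0\le h<S$ and $0\le q<Q$ for which
\[
2^h\Bigl(1+\frac qQ\Bigr)\le\frac{\Lambda(a,k)}{\ell_*}<2^h\Bigl(1+\frac{q+1}Q\Bigr),
\]
and split each group. A child $[a',b']$ is determined by its parent, its label $(h,q)$ and the level of $a'$. It satisfies
\begin{equation}\label{eq.child}
\Lambda(a',b')<2^h\ell_*/Q\le\Lambda(a,a')/Q .
\end{equation}
Each index in $J$ is the first element of exactly one node, so the forest has $|J|$ nodes.

\subsection{Analysis of the forest}

The next proof applies the perceptron argument of Novikoff \cite{Nov} to displacements at different scales, instead of single steps.

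\begin{lemma}\label{lem.depth}
If $[a_0,b_0]\supset\dots\supset[a_t,b_t]$ is a branch starting at a root, then $t\le20\kappa^2$.
\end{lemma}

\begin{proof}
For $0\le i<t$ let
\[
\Lambda_i=\Lambda(a_i,a_t)>0,\qquad Y_i=\frac{x^{a_i}-x^{a_t}}{\Lambda_i}.
\]
The vector $Y_i$ is a convex combination of the unit vectors $d^k$ with $a_i\le k<a_t$. By \eqref{eq.child}, $\Lambda_j\le Q^{i-j}\Lambda_i$ for $i<j<t$.

Let $i<j<t$ and $a_j\le k<a_t$. Applying \eqref{eq.anchor} to $[a_i,b_i]$, we get
\[
\ip{d^k}{x^{a_i}-x^{a_t}}\le2\nu\ell_k+\|x^{k+1}-x^{a_t}\|\le2\nu\Lambda(k,a_t)\le2\nu\Lambda_j .
\]
Hence $\ip{Y_j}{Y_i}\le2\nu Q^{i-j}\le2^{1+i-j}$, and
\[
\Bigl\|\sum_{i<t}Y_i\Bigr\|^2\le t+2\sum_{i<j<t}2^{1+i-j}\le5t .
\]

On the other hand, for $a_0\le k<a_t$ we have $\ip{d^k}{x^{k+1}-w}\ge r$ by \eqref{eq.fejer}, and $\|x^{k+1}-x^{a_0}\|<r/2$. Therefore $\ip{Y_i}{x^{a_0}-w}\ge r/2$ for all $i$. Since $\|x^{a_0}-w\|\le R$, it follows that $\|\sum_{i<t}Y_i\|\ge t/(2\kappa)$. Comparing the two estimates proves the lemma.
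\end{proof}

\begin{theorem}\label{thm.upper}
For all $m\ge1$ and $\kappa\ge1$ we have $\widetilde N(m,\kappa)\le4\kappa^2\sqrt m$, and
\[
N(m,\kappa)\le180^{21\kappa^2}e^{42\,\Phi(m,\kappa)},\qquad
\widetilde N(m,\kappa)\le(180\kappa)^{21\kappa^2}e^{42\,\Phi(m,\kappa)} .
\]
\end{theorem}

\begin{proof}
The first bound is \eqref{eq.sqrt}. For the others we count the nodes.

Along a branch the levels of the first elements are nondecreasing, because the nodes are anchored. The labels $h$ are strictly decreasing, by the first inequality in \eqref{eq.child}. So a node of depth $t$ is determined by the group of its root, a multiset of $t+1$ levels, a set of $t$ labels $h$, and a sequence of $t$ labels $q$.

Let $D=\lfloor20\kappa^2\rfloor+1$, so that $t<D$ by Lemma \ref{lem.depth}. Since $4\kappa^2+1\le2^D$ and $2\le Q\le3\nu$,
\[
|J|\le(4\kappa^2+1)\sum_{t<D}\binom{S+t}{t+1}\binom StQ^t
\le2^D\binom{S+D}{D}^2(3\nu)^D
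\le\bigl(6e^2\nu\,(1+S/D)^2\bigr)^D .
\]
We have $S\le D+\log m$ and $\kappa^2\le D\le21\kappa^2$. Hence $1+S/D\le2(1+\kappa^{-2}\log m)$, and
\[
|J|\le\bigl(180\,\nu\,(1+\kappa^{-2}\log m)^2\bigr)^{21\kappa^2}.\qedhere
\]
\end{proof}

We collect the two-sided estimates in a corollary.

\begin{corollary}\label{cor.main}
There are absolute constants $c_1,c_2,m_0,\kappa_0>0$ such that, for $m\ge m_0$ and $\kappa\ge\kappa_0$,
\[
c_1\bigl(\log\kappa+\Phi(m,\kappa)\bigr)\le\log N(m,\kappa)\le c_2\bigl(\log\kappa+\Phi(m,\kappa)\bigr).
\]
The lower bound also holds for $\widetilde N$. So does the upper bound if $\kappa\le(\log m)^{1/3}$ or $\kappa\ge(\log m)^{1/2}$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm.lower}(i), $N(m,\kappa)\ge N(3073,\kappa)\ge\kappa$ for large $m$ and $\kappa$. Together with Theorem \ref{thm.lower}(ii), this gives the lower bound.

For the upper bound we use Theorem \ref{thm.upper}. If $\kappa^2\ge\log m$, then $\Phi\ge(\log2)\log m$, and the bound $4\kappa^2\sqrt m$ suffices. If $\kappa^2\le\log m$, then $\Phi\ge\kappa^2\log2$, so $\log N=O(\Phi)$. If $\kappa^3\le\log m$, then also $\Phi\ge\kappa^2\log\kappa$, so $\log\widetilde N=O(\Phi)$.
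\end{proof}

\section{The explicit circumcenter method for monotone variational inequalities}

A slow inner loop could be a transient, destroyed by the next step along $-F$. We show that it can instead recur at every outer iteration.

\subsection{The algorithm}

Algorithm 2 of \cite{BBILS} takes a Slater point $w$, a tolerance $\theta>0$, stepsizes $\beta_k>0$ and a point $z^0$. With $\psi$ as in \eqref{eq.psi}, iteration $k$ has two steps.
\begin{enumerate}[1.]
\item Let $\tilde y^k$ be the first point of $z^k,T(z^k),T^2(z^k),\dots$ at which $\psi\le\theta\beta_k$.
\item Put $\hat y^k=\tilde y^k-\beta_kF(\tilde y^k)/\max\{1,\|F(\tilde y^k)\|\}$ and $z^{k+1}=T(\hat y^k)$. Stop if $z^{k+1}=\tilde y^k$.
\end{enumerate}
The output is a weighted average of the points $\tilde y^k$, which plays no role here. The method of \cite{BI12} has the same form. In place of $T$ it uses \eqref{eq.mv} in Step 1, and the projection onto one halfspace containing $C$ in Step 2.

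Let $M_k$ be the number of applications of $T$ that lead from $\hat y^k$ to $\tilde y^{k+1}$. Let $M_k'$ be the corresponding number of projections for the method of \cite{BI12}. Put
\[
h_k=\bigl\lceil\log_2\bigl(\kappa(1+1/\theta)\beta_k/\beta_{k+1}\bigr)\bigr\rceil .
\]

\subsection{The cost of an outer iteration}

\begin{proposition}\label{prop.cost}
Suppose that Assumption \ref{ass} holds and $\beta_{k+1}\le\beta_k$. If the point $\hat y^k$ of the method in question lies in $B(w,R)$, then
\[
M_k\le1+h_k\widetilde N(m,\kappa)\le1+4h_k\kappa^2\sqrt m,\qquad M_k'\le1+h_k\lceil2\kappa^2\rceil .
\]
\end{proposition}

\begin{proof}
In both methods $z^{k+1}\in B(w,R)$, and \eqref{eq.distpsi} gives $\dist(z^{k+1},C)\le\dist(\hat y^k,C)\le(1+\theta)\beta_k$. By Lemma \ref{lem.basic}(i), $\psi\le\kappa\dist(\cdot,C)$ on $B(w,R)$. So the test in Step 1 is met after at most $h_k$ halvings. Now use Theorem \ref{thm.upper} and Proposition \ref{prop.mv}.
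\end{proof}

The next theorem covers the stepsizes $\beta_k=(k+1)^{-0.9}$ of the experiments in \cite{BBILS}.

\begin{theorem}\label{thm.VI}
Let $m\ge3073$, $\kappa\ge112(\log m)^{3/2}$ and $0<\theta\le1$. Let $\{\beta_k\}$ be positive, nonincreasing and square summable, with $\beta_{k+1}/\beta_k\to1$. There are a system of at most $m$ halfspaces in dimension at most $2+\log m$, a Slater point $w$, a point $z^0$ and an operator $F$ with the following properties.
\begin{enumerate}[\upshape(i)]
\item $F$ is the Lipschitz continuous gradient of a convex function, $\ip{F(y)}{y}\to\infty$ as $\|y\|\to\infty$, and $0$ solves $\VIP(F,C)$.
\item Assumption \ref{ass} holds on a ball $B(w,R)$ containing all the points $z^k$, $\tilde y^k$ and $\hat y^k$ of both methods. In particular $M_k'\le1+h_k\lceil2\kappa^2\rceil$.
\item Algorithm 2 of \cite{BBILS} never stops, and
\[
M_k\ge10^{-5}\,\frac{\kappa^2\sqrt m}{(\log m)^{5/2}}\qquad\text{for every }k\ge0 .
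\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take the system, the points $x^0$ and $\bar w$, and the numbers $L$, $K$, $\sigma$ and $p$ from the proof of Theorem \ref{thm.lower}(i). The vector $-F$ will point along $x^0$. We must make every inner loop stop at the end of a period, so that the next one starts on the same ray.

\emph{Choice of the scales.} The map $\rho\mapsto\sigma^p(1+\rho)$ has the fixed point $\rho_0=\sigma^p/(1-\sigma^p)$, and $\rho_0>1$ by \eqref{eq.p}. Put $q_k=\beta_k/\beta_{k+1}\ge1$. Only countably many numbers can be obtained from $\rho_0$ by finitely many maps $\rho\mapsto\sigma^iq_k(1+\rho)$, with integers $i,k\ge0$. Choose $\Theta\in(\rho_0,\rho_0/\sigma)$ different from all of them.

Since $\rho_0\in(\sigma\Theta,\Theta)$, the map $\rho\mapsto\sigma^p(1+\rho)$ sends $[\sigma\Theta,\Theta]$ into its interior. Define recursively
\[
\rho_{k+1}=\sigma^{p_k}q_k(1+\rho_k),
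\]
where $p_k$ is the integer for which $\rho_{k+1}\in(\sigma\Theta,\Theta]$. We have $p_k\ge p$, because $\sigma^pq_k(1+\rho_k)>\sigma\Theta$. By the choice of $\Theta$, no $\rho_k$ equals $\Theta$. Since $q_k\to1$, for large $k$ we have $p_k=p$, and $\rho_{k+1}$ lies in a fixed compact subset of $(\sigma\Theta,\Theta)$. Hence there is $\varepsilon\in(0,1)$ such that
\begin{equation}\label{eq.gap}
(1+\varepsilon)\rho_k<\Theta<(1-\varepsilon)\rho_k/\sigma\qquad\text{for all }k\ge0 .
\end{equation}

\emph{The operator.} Put
\[
\mu=\frac{\theta}{\Theta\,2^L\|\bar w\|},\qquad z^0=\mu\beta_0\rho_0\,x^0 .
\]
Let $V$ be the ball centered at $0$ with squared radius $\|z^0\|^2+3\sum_k\beta_k^2$, and define
\[
F(y)=-\mu x^0+y-P_V(y).
\]
This is the gradient of $-\mu\ip{x^0}{y}+\frac12\dist(y,V)^2$. Proposition \ref{prop.periodic}(iii) shows that $0$ solves $\VIP(F,C)$, so (i) holds. It also gives $\mu\|x^0\|\le\theta/\Theta\le1$.

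\emph{The Slater point.} For either method and any Slater point, monotonicity and \eqref{eq.distpsi} give
\[
\ip{F(\tilde y^k)}{\tilde y^k}\ge\ip{F(0)}{\tilde y^k}\ge-\|F(0)\|\dist(\tilde y^k,C)\ge-\beta_k .
\]
Thus $\|\hat y^k\|^2\le\|\tilde y^k\|^2+3\beta_k^2$. The other steps do not increase the norm, since $0\in C$. So all these points, including those of the inner loops, lie in $V$.

Take $w=\lambda\bar w$ as in \eqref{eq.cond}. On $V\setminus C$ we have $\psi(y)/g(y)=\|y-\lambda\bar w\|/(g(y)+\lambda)$, which tends uniformly to $\|\bar w\|$ as $\lambda\to\infty$. Fix $\lambda$ so large that $V\subset B(w,R)$ and
\begin{equation}\label{eq.test}
(1-\varepsilon)\|\bar w\|\,g(y)\le\psi(y)\le(1+\varepsilon)\|\bar w\|\,g(y)\qquad(y\in V\setminus C).
\end{equation}
With Proposition \ref{prop.cost}, this proves (ii).

\emph{The run.} We show by induction that $\tilde y^k=\mu\beta_k\rho_kx^0$. We have $\|\bar w\|g(z^0)=\theta\beta_0\rho_0/\Theta$. So $z^0$ passes the test, by \eqref{eq.gap} and \eqref{eq.test}, and the claim holds for $k=0$.

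Assume it for $k$. Since $F=-\mu x^0$ on $V$ and $\mu\|x^0\|\le1$,
\[
\hat y^k=\mu\beta_k(1+\rho_k)\,x^0=\mu\beta_{k+1}\sigma^{-p_k}\rho_{k+1}\,x^0 .
\]
By homogeneity, $T^j(\hat y^k)$ is the same multiple of $x^j$. Proposition \ref{prop.periodic}(i) shows that $z^{k+1}\ne\tilde y^k$, and that
\[
\|\bar w\|\,g\bigl(T^j(\hat y^k)\bigr)=\theta\beta_{k+1}\,\frac{\rho_{k+1}}{\Theta}\,\sigma^{\lfloor j/2^L\rfloor-p_k}.
\]
By \eqref{eq.gap} and \eqref{eq.test}, the test $\psi\le\theta\beta_{k+1}$ fails for $j<p_k2^L$ and holds for $j=p_k2^L$. Hence $\tilde y^{k+1}=\mu\beta_{k+1}\rho_{k+1}x^0$ and $M_k=p_k2^L\ge p\,2^L$. Now (iii) follows from \eqref{eq.p}.
\end{proof}

\section{Concluding remarks}

Under a Slater condition, the factor $m$ in the known rate of the circumcenter iteration can be lowered to $\sqrt m$. No smaller power of $m$ is possible in a bound that is polynomial in $\kappa$, since Theorem \ref{thm.lower}(i) allows $\kappa$ to be polylogarithmic in $m$. The most violated constraint rule has no dependence on $m$ at all. The gains reported in \cite{BBILS} therefore cannot be turned into a worst-case guarantee for the inner loop without further assumptions on the constraints. A safeguard is simple: following each step of $T$ by one step \eqref{eq.mv} restores a halving time of $O(\kappa^2)$, by \eqref{eq.fejer} and the proof of Proposition \ref{prop.mv}.

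Some questions remain open. For large $\kappa$ our bounds differ by a factor of order $(\log m)^{5/2}$. For subgradient projections, Corollary \ref{cor.main} does not cover the range $(\log m)^{1/3}<\kappa<(\log m)^{1/2}$. The dimension of our examples grows with $m$, and we have not treated a fixed dimension. Finally, the open sets in Remark \ref{rem.open} may be very small, so our lower bounds say nothing about typical instances such as the random ellipsoids of \cite{BBILS}.

\end{document}
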